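# Online Policy Selection under Contraction on Average: Minimax Regret via Moment-Contractive Perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the tuning of policy parameters along a single trajectory when perturbations of the closed loop contract only in their κ-th moment, 0 < κ ≤ 2. We assume smooth dynamics on a bounded state set, independent noise, convex expected surrogate costs, and a fixed parameter dimension. The minimax regret exponent is min{1, 1/κ} for learners that see states and Jacobians, and min{2/3, (κ+1)/(2κ+1)} for learners that see cost values. For learners that see both, it is the smaller of the two. Hence Jacobians improve the exponent exactly when κ exceeds the golden ratio.

## 1 MOTIVATION AND BACKGROUND

A learning-augmented controller has parameters that decide how far it trusts machine-learned advice [4]. Lin et al. [1, 2] tune such parameters online with Gradient-based Adaptive Policy Selection (GAPS), which differentiates the cost along the visited trajectory. Their guarantees rest on *contractive perturbation*: a perturbation of the state must decay exponentially on every trajectory. The extension to unknown dynamics [3] retains a uniform contraction assumption. Counterfactual tracking [5] allows general policies, but needs a known linear plant.

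Many closed loops contract only on average [6, 7]. A quantizer or a dropped packet can amplify a perturbation for several steps before it dies out. The sensitivities that GAPS computes can then have power-law tails [8], even though states and costs are bounded. Exploding pathwise gradients are a known difficulty in policy search, and have led to a debate about whether to use them or to rely on cost values [9, 10].

Existing theory treats the two options separately. Optimization with heavy-tailed gradients is well understood when an unbiased oracle is given [11–13]. On a single trajectory there is no such oracle, since each update changes the state from which later gradients are computed. Learning from cost values under switching costs has regret exponent 2/3 [14, 15], but these results do not account for Jacobians or for the strength of contraction. We therefore ask:

*How much contraction does online policy selection need, and when are the Jacobians worth using?*

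For smooth, bounded systems with convex surrogate costs and a fixed number of parameters, we answer both questions at the level of regret exponents. Contraction of any positive moment suffices for no regret. A polynomial rate from Jacobians alone requires a moment above one. Jacobians beat cost values only above the moment $(1+\sqrt5)/2$.

## 2 PROBLEM SETTING

At time $t=0,\dots,T-1$ the learner picks $\theta_t\in\Theta$. The input is $u_t=\pi_t(x_t,\theta_t)$, the cost is $f_t(x_t,u_t)$, and the next state is $g_t(x_t,u_t,w_t)$. The functions are fixed in advance and unknown to the learner. The noises $w_t$ are independent. Write

$$\Phi_t(x,\theta)=g_t(x,\pi_t(x,\theta),w_t),\qquad c_t(x,\theta)=f_t(x,\pi_t(x,\theta)).$$

Let $g_{t|\tau}(x,\theta)$ be the random state at time $t$ when $\theta$ is held fixed from state $x$ at time $\tau$. The *surrogate cost* is $F_t(\theta)=\mathbb E\,c_t(g_{t|0}(x_0,\theta),\theta)$. The regret is

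$$\mathbb E\sum_t c_t(x_t,\theta_t)-\min_{\theta\in\Theta}\sum_tF_t(\theta).$$

**Assumption 2.1 (Smoothness).** $\mathcal X\subset\mathbb R^n$ and $\Theta\subset\mathbb R^d$ are convex bodies of diameter at most $D$, and $x_0\in\mathcal X$. For every noise value, $\Phi_t$ maps $\mathcal X\times\Theta$ into $\mathcal X$ and $c_t$ maps it into $[0,1]$. Their derivatives are bounded by $L$ and are $L$-Lipschitz.

**Assumption 2.2 (κ-contractive perturbation).** For some $C\ge1$ and $\rho<1$, and all $x,x'\in\mathcal X$, $\theta\in\Theta$ and $\tau\le t$,

$$\mathbb E\|g_{t|\tau}(x,\theta)-g_{t|\tau}(x',\theta)\|^\kappa\le C\rho^{t-\tau}\|x-x'\|^\kappa .$$

**Assumption 2.3 (Convexity).** Every $F_t$ is convex.

Assumption 2.2 is a form of geometric-moment contraction [7], and concerns fixed parameters only. By Jensen's inequality it weakens as κ decreases. Uniform contraction implies it for every κ.

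We consider three kinds of feedback.

- **Derivative:** the state, the input, and the first partial derivatives of $g_t,\pi_t,f_t$ in $x,u,\theta$ at the visited point.
- **Value:** the incurred cost.
- **Full:** both.

An example is learning-augmented MPC with a quantized actuator. Let $x_{t+1}=ax_t+\mathsf Q_t(u_t)+r_t$ with bounded disturbances $r_t$ and rescaled quadratic costs. The MPC law of [1] has the form $u_t=-bx_t+\theta^\top v_t$, where $v_t$ collects bounded predictions and $|a-b|<1$. Let $\mathsf Q_t(u)=U_t+\psi(u-U_t)$ be a dithered quantizer [20]: $\psi$ is a smoothed unit staircase and $U_t$ is uniform on $[0,1]$.

The quantization errors are i.i.d., so $F_t$ is a convex quadratic. For $\kappa\ge1$, Assumption 2.2 holds whenever $\int_0^1|a-b\psi'(s)|^\kappa ds<1$. Uniform contraction fails as soon as $\max_s|a-b\psi'(s)|>1$.

## 3 APPROACH AND CONTRIBUTIONS

The learner knows $T$, $\Theta$, κ and the constants above. The notation $\tilde O$ hides these constants and powers of $\log T$.

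**Theorem 3.1.** *Fix $d$ and $\kappa\in(0,2]$. Under Assumptions 2.1–2.3, the minimax regret exponent α is as follows.*

| Feedback | $0<\kappa\le1$ | $1<\kappa\le\frac{1+\sqrt5}2$ | $\frac{1+\sqrt5}2\le\kappa\le2$ |
|---|---|---|---|
| Derivative | $1$ | $1/\kappa$ | $1/\kappa$ |
| Value | $2/3$ | $\frac{\kappa+1}{2\kappa+1}$ | $\frac{\kappa+1}{2\kappa+1}$ |
| Full | $2/3$ | $\frac{\kappa+1}{2\kappa+1}$ | $1/\kappa$ |

*That is, regret $\tilde O(T^\alpha)$ is achievable for all values of the constants. For every $\epsilon>0$, there are constants for which no learner guarantees regret below $T^{\alpha-\epsilon}$ for large $T$.*

The theorem combines Theorems 3.2–3.4 with the trivial bound $T$. The two rates cross where $\kappa^2=\kappa+1$. For $\kappa>2$ the case $\kappa=2$ applies, so full feedback gives the classical exponent $1/2$.

Our first algorithm is GAPS with a cap on its step. Let $\Gamma_{t,s}$ be the pathwise derivative of the cost at time $t$ with respect to $\theta_s$, computed by the chain rule along the visited trajectory. The constants $\varepsilon_0>0$ and $\gamma<1$ come from Lemma A.1.

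**Algorithm 1 (Clipped GAPS).** Given $\eta\in(0,1/2]$, set $m=\lceil\log\eta/\log\gamma\rceil$. At each time $t$:

1. Play $\theta_t$ and compute $G_t=\sum_{s=\max(0,t-m+1)}^t\Gamma_{t,s}$.
2. Set $\bar G_t=G_t\min\{1,\varepsilon_0/(\eta\|G_t\|)\}$.
3. Update $\theta_{t+1}=\Pi_\Theta(\theta_t-\eta\bar G_t)$.

**Theorem 3.2.** *Let Assumptions 2.1–2.3 hold with $1<\kappa\le2$. For every interval $I$ and every deterministic sequence $\theta^*_t\in\Theta$ of path length at most $P$ on $I$, Algorithm 1 satisfies*

$$\sum_{t\in I}\big(\mathbb E\,c_t(x_t,\theta_t)-F_t(\theta_t^*)\big)\le K\Big(\frac{1+P}{\eta}+|I|\big(\eta\log\tfrac1\eta\big)^{\kappa-1}\Big),$$

*where $K$ depends only on $L,C,\rho,D,n,\kappa$.*

Tuning η to $P$ gives dynamic regret $\tilde O(T^{1/\kappa}(1+P)^{1-1/\kappa})$, with no dependence on $d$. Thus the $\sqrt{PT}$ rate of [1] needs only mean-square contraction, up to logarithms.

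Our second algorithm uses cost values. Moving at speed $v$ ordinarily changes the cost by order $v$ per step. We make the motion nearly time-reversible, so that this term cancels and only $v^\kappa$ remains. This requires a bandit convex optimizer $\mathcal B$ whose sampling distribution changes slowly, which we construct in Lemma C.1.

**Algorithm 2 (Reversible averaging).** Set $B=\lceil T^{1/(2\kappa+1)}\rceil$. Let $\xi_0=1$, and let $\xi_1,\xi_2,\dots$ be independent Bernoulli$(1/B)$ coins. At each time $t$:

1. If $\xi_t=1$, draw $Y_t$ from the current distribution of $\mathcal B$. Otherwise set $Y_t=Y_{t-1}$.
2. Play $\theta_t=\frac1B\sum_{s=t-B+1}^tY_s$, where $Y_s=Y_0$ for $s<0$.
3. Call $t>2B$ a *read time* if the most recent draw was made at time $t-2B$. At a read time, give $\mathcal B$ the point $Y_t$ and a random bit whose mean is the incurred cost.

**Theorem 3.3.** *Let Assumptions 2.1–2.3 hold and fix $d$. For $1<\kappa\le2$, Algorithm 2 has regret $\tilde O(T^{(\kappa+1)/(2\kappa+1)})$. For $0<\kappa\le1$, running $\mathcal B$ on blocks gives regret $\tilde O(T^{2/3})$.*

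**Theorem 3.4.** *Fix $\kappa\in(0,2]$, $\epsilon>0$ and a kind of feedback, and let α be the corresponding entry of the table. There are constants $L,C,\rho,D$ such that, for all large $T$, every learner has regret at least $T^{\alpha-\epsilon}$ on some instance with $d=1$ and $n=4$ that satisfies Assumptions 2.1–2.3.*

Adding unused coordinates extends Theorem 3.4 to every $d$. Its proof passes the parameter through a chain of dithered quantizers. The chain transmits the parameter in expectation, while its pathwise derivative is almost always zero.

Several ingredients are borrowed. Clipping and the exponent $1/\kappa$ are familiar from the oracle setting [11, 12]. The cancellation in Algorithm 2 is an exchangeable-pair argument [21]. The optimizer $\mathcal B$ combines kernel-based exponential weights [17], an optimistic surrogate [17, 18], and outlier removal [19]. The lower bound uses the multiscale random walk of [15]. A $\tilde\Omega(T^{2/3})$ bound is stated in [16] for bandit convex optimization with smooth memory. Theorem 3.3 shows that it does not carry over to our model when $\kappa>1$.

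Three limitations remain. Both algorithms use κ. The optimizer $\mathcal B$ maintains $T^{O(d)}$ weights, and its bound contains a factor $(\log T)^{O(d)}$. The lower bounds concern learners that act through $\theta_t$ and receive the feedback of Section 2, without access to the noise or to a simulator.

## REFERENCES

[1] Y. Lin, J. A. Preiss, E. Anand, Y. Li, Y. Yue, A. Wierman. 2023. Learning-augmented control via online adaptive policy selection: No regret via contractive perturbations. Extended abstract.

[2] Y. Lin, J. A. Preiss, E. Anand, Y. Li, Y. Yue, A. Wierman. 2023. Online adaptive policy selection in time-varying systems: No-regret via contractive perturbations. *NeurIPS*.

[3] Y. Lin, J. A. Preiss, F. Xie, E. Anand, S.-J. Chung, Y. Yue, A. Wierman. 2024. Online policy optimization in unknown nonlinear systems. *COLT*.

[4] T. Li, R. Yang, G. Qu, G. Shi, C. Yu, A. Wierman, S. Low. 2022. Robustness and consistency in linear quadratic control with untrusted predictions. *POMACS* 6(1).

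[5] Y. Xu. 2026. Online control via counterfactual tracking. arXiv:2607.13029.

[6] P. Diaconis, D. Freedman. 1999. Iterated random functions. *SIAM Review* 41.

[7] W. B. Wu, X. Shao. 2004. Limit theorems for iterated random functions. *J. Appl. Probab.* 41.

[8] H. Kesten. 1973. Random difference equations and renewal theory for products of random matrices. *Acta Math.* 131.

[9] P. Parmas, C. E. Rasmussen, J. Peters, K. Doya. 2018. PIPPS: Flexible model-based policy search robust to the curse of chaos. *ICML*.

[10] H. J. T. Suh, M. Simchowitz, K. Zhang, R. Tedrake. 2022. Do differentiable simulators give better policy gradients? *ICML*.

[11] A. Nemirovski, D. Yudin. 1983. *Problem Complexity and Method Efficiency in Optimization*. Wiley.

[12] J. Zhang et al. 2020. Why are adaptive methods good for attention models? *NeurIPS*.

[13] V. Aggarwal. 2026. Parameter-free dynamic regret under heavy-tailed noise. arXiv:2607.27073.

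[14] R. Arora, O. Dekel, A. Tewari. 2012. Online bandit learning against an adaptive adversary: From regret to policy regret. *ICML*.

[15] O. Dekel, J. Ding, T. Koren, Y. Peres. 2014. Bandits with switching costs: $T^{2/3}$ regret. *STOC*.

[16] A. Suggala, Y. J. Sun, P. Netrapalli, E. Hazan. 2024. Second order methods for bandit optimization and control. *COLT*.

[17] S. Bubeck, Y. T. Lee, R. Eldan. 2017. Kernel-based methods for bandit convex optimization. *STOC*.

[18] T. Lattimore, A. György. 2023. A second-order method for stochastic bandit convex optimisation. *COLT*.

[19] J. Dunagan, S. Vempala. 2004. Optimal outlier removal in high-dimensional spaces. *JCSS* 68.

[20] R. M. Gray, T. G. Stockham. 1993. Dithered quantizers. *IEEE Trans. Inf. Theory* 39.

[21] C. Stein. 1986. *Approximate Computation of Expectations*. IMS.

## A PERTURBATION BOUNDS

Let $1<\kappa\le2$ and write $\|Y\|_\kappa=(\mathbb E\|Y\|^\kappa)^{1/\kappa}$. The letter $K$ denotes constants that depend only on $L,C,\rho,D,n,\kappa$. Let $(\mathcal F_t)$ be a filtration such that $w_t$ is $\mathcal F_{t+1}$-measurable and independent of $\mathcal F_t$.

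A *run* is an adapted sequence with $x_{s+1}=\Phi_s(x_s,\theta_s)$. It is *slow* if always $\|\theta_{s+1}-\theta_s\|\le\varepsilon_0$, and *frozen* if $\theta_s$ does not change. Along a run, put $A_s=\partial_x\Phi_s$ and $J_{t|s}=A_{t-1}\cdots A_s$. Then $\Gamma_{t,t}=\partial_\theta c_t$, and $\Gamma_{t,s}=\partial_xc_t\,J_{t|s+1}\,\partial_\theta\Phi_s$ for $s<t$.

**Lemma A.1.** *There are $\varepsilon_0>0$ and $\gamma\in[\rho^{1/\kappa},1)$ such that every slow run satisfies $\mathbb E[\|J_{t|s}\|^\kappa\mid\mathcal F_s]\le K\gamma^{\kappa(t-s)}$.*

*Proof.* For a frozen run, let $x'\to x$ in Assumption 2.2. This gives $\mathbb E[\|J_{t|s}v\|^\kappa\mid\mathcal F_s]\le C\rho^{t-s}$ for unit vectors $v$, at interior states and then by continuity at all states. Since $\|J\|^\kappa\le\sum_i\|Je_i\|^\kappa$, the operator norm obeys the same bound with an extra factor $n$.

Fix $h$ with $(nC\rho^h)^{1/\kappa}\le1/4$. By Assumption 2.1, the matrix $J_{s+h|s}$ of a slow run differs from that of the run frozen at $(x_s,\theta_s)$ by at most $K_h\varepsilon_0$, for every noise value. Choose $\varepsilon_0$ with $K_h\varepsilon_0\le1/4$. The conditional $L^\kappa$ norm of each $h$-step product is then at most $1/2$. Multiply over consecutive blocks, and bound the remaining factors by $L$. ∎

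**Lemma A.2.** *Let $(x_s,\theta_s)$ be any run from time τ, and let $(x'_s,\theta')$ be a frozen run from time τ with the same noise. Then*

$$\|x_t-x_t'\|_\kappa\le K\gamma^{t-\tau}\|x_\tau-x_\tau'\|_\kappa+K\sum_{s=\tau}^{t-1}\gamma^{t-s}\|\theta_s-\theta'\|_\kappa .$$

*Proof.* We have

$$x_t-g_{t|\tau}(x_\tau,\theta')=\sum_{s=\tau}^{t-1}\big[g_{t|s+1}(\Phi_s(x_s,\theta_s),\theta')-g_{t|s+1}(\Phi_s(x_s,\theta'),\theta')\big].$$

Apply Assumption 2.2 to the $s$-th term given $\mathcal F_{s+1}$, and to $g_{t|\tau}(x_\tau,\theta')-x'_t$ given $\mathcal F_\tau$. Then use Minkowski's inequality. ∎

**Lemma A.3.** *Every slow run satisfies $\|\Gamma_{t,s}\|_\kappa\le K\gamma^{t-s}$. Let primes denote a frozen run with the same noise, and put $\Delta_r=\|x_r-x_r'\|+\|\theta_r-\theta'\|$. Then*

$$\mathbb E\|\Gamma_{t,s}-\Gamma'_{t,s}\|\le K(t-s+1)\gamma^{t-s}\max_{s\le r\le t}\|\Delta_r\|_\kappa^{\kappa-1}.$$

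*Proof.* The first claim follows from Lemma A.1. For the second, write $\Gamma_{t,s}=M_t\cdots M_s$, where $M_r$ is the derivative taken at time $r$. Then

$$\Gamma_{t,s}-\Gamma'_{t,s}=\sum_{r=s}^tM'_t\cdots M'_{r+1}(M_r-M_r')M_{r-1}\cdots M_s .$$

Given $\mathcal F_{r+1}$, the primed product has expected norm at most $K\gamma^{t-r}$. Also $\|M_r-M_r'\|\le L\Delta_r\le K\Delta_r^{\kappa-1}$, because $\Delta_r\le2D$. Finally, Hölder's inequality gives

$$\mathbb E\big[\Delta_r^{\kappa-1}\|M_{r-1}\cdots M_s\|\big]\le\|\Delta_r\|_\kappa^{\kappa-1}\cdot K\gamma^{r-s}.\qquad∎$$

## B PROOF OF THEOREM 3.2

We may assume $m\eta\le1$, since otherwise the bound is trivial. Clipping makes the run slow. Lemma A.3 therefore gives $\|G_t\|_\kappa\le K$, and so $\|\theta_{t+1}-\theta_t\|_\kappa\le K\eta$. The clipping threshold is $\varepsilon_0/\eta$, so

$$\mathbb E\|G_t-\bar G_t\|\le K\eta^{\kappa-1},\qquad \eta\,\mathbb E\|\bar G_t\|^2\le K\eta^{\kappa-1}.\tag{1}$$

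Fix $t$ and set $\tau=\max(0,t-2m)$. Run the fixed parameter $\theta'=\theta_\tau$ from $x_0$, using an independent copy of the noise before τ and the true noise from τ on. Given $\mathcal F_\tau$, this run has expected cost $F_t(\theta_\tau)$ at time $t$, and $\sum_{s\le t}\Gamma'_{t,s}$ has mean $\nabla F_t(\theta_\tau)$.

Apply Lemmas A.2 and A.3 in the filtration enlarged by the copy. Since $\gamma^m\le\eta$, we have $\|\Delta_r\|_\kappa\le Km\eta$ for $t-m<r\le t$. The terms $\Gamma'_{t,s}$ with $s\le t-m$ contribute at most $K\gamma^m$. Hence

$$|\mathbb E c_t(x_t,\theta_t)-\mathbb EF_t(\theta_\tau)|\le Km\eta,\qquad \mathbb E\big\|\mathbb E[G_t\mid\mathcal F_\tau]-\nabla F_t(\theta_\tau)\big\|\le K(m\eta)^{\kappa-1}.$$

By Hölder's inequality,

$$\mathbb E\big[\|G_t\|\|\theta_t-\theta_\tau\|\big]\le D^{2-\kappa}\|G_t\|_\kappa\|\theta_t-\theta_\tau\|_\kappa^{\kappa-1}\le K(m\eta)^{\kappa-1}.$$

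Convexity at $\theta_\tau$, these three estimates and (1) give

$$\mathbb Ec_t(x_t,\theta_t)-F_t(\theta_t^*)\le\mathbb E\langle\bar G_t,\theta_t-\theta_t^*\rangle+K(m\eta)^{\kappa-1}.$$

Projected gradient descent satisfies

$$\sum_{t\in I}\langle\bar G_t,\theta_t-\theta_t^*\rangle\le\frac{D^2+2DP}{2\eta}+\frac\eta2\sum_{t\in I}\|\bar G_t\|^2 .$$

Taking expectations and using (1) proves the theorem. ∎

On the whole horizon, $\sum_tF_t(\theta_t^*)$ is within $KP$ of the expected cost of actually running $\theta^*_{0:T-1}$. This follows from Lemma A.2 with $\theta'=\theta_t^*$ for each $t$. So the bound also holds against that cost.

## C A SLOWLY VARYING BANDIT CONVEX OPTIMIZER

Consider a game of at most $N$ rounds, with convex losses $\phi_j:\Theta\to[0,1]$ fixed in advance. In round $j$ the algorithm announces a distribution $Q_j$ and a point $X_j\sim Q_j$ is drawn. The algorithm then sees a bit $b_j$ whose conditional mean is within $N^{-2}$ of $\phi_j(X_j)$. We write $\langle Q,\phi\rangle=\int\phi\,dQ$.

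**Lemma C.1.** *For fixed Θ there is an algorithm $\mathcal B$ such that, for every $\theta\in\Theta$,*

$$\mathbb E\sum_j\big(\langle Q_j,\phi_j\rangle-\phi_j(\theta)\big)=\tilde O(\sqrt N),\qquad\mathbb E\sum_j\|Q_{j+1}-Q_j\|_1=\tilde O(\sqrt N).$$

*Proof.* We may assume that $N$ is large. We may also assume that the bits are unbiased: this changes the law of the game by at most $1/N$ in total variation, and both expectations by $O(1)$.

**Experts.** Let Θ contain a ball of radius $r_0$, and put $\varrho=r_0/(2N)$. An expert is the uniform distribution on a ϱ-ball inside Θ whose center belongs to a fixed ϱ-net. There are $N^{O(d)}$ experts. For every θ, one of them is supported in $(1-\frac1N)\theta+\frac1N\Theta$, so its mean loss is at most $\phi_j(\theta)+1/N$ in every round.

We run exponential weights $p$ over the experts, starting from the uniform distribution, with rate $\eta=N^{-1/2}$. For a set $S$ of experts, let $Y_S$ be a point drawn from an expert sampled from $p(\cdot\mid S)$. Its mean is $\mu_S$, and its covariance satisfies $\Sigma_S\succeq\varrho^2I/(d+2)$. Write $\|v\|_S=(v^\top\Sigma_S^{-1}v)^{1/2}$.

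**Outlier removal.** We claim that for some $r=O(\sqrt{\log N})$ with $r\geq1$, every $S$ has a subset $S'$ with $p(S')\ge p(S)/2$ and $\|Y_{S'}-\mu_{S'}\|_{S'}\le r$ surely.

Normalize $p(S)=1$ and start from $S'=S$. Let $M_y$ be the second-moment matrix of $(1,Y)$ under expert $y$, and let $M=\sum_{y\in S'}p(y)M_y$. While $p(S')\ge1/2$, the value $\log\det M$ lies in a fixed interval of length $\Lambda_0=O(\log N)$. Set $\Lambda=4\max(\Lambda_0,d+1)$, and repeatedly delete any $y$ with $\operatorname{tr}(M^{-1}M_y)>\Lambda$.

A deleted expert has $p(y)\le(d+1)/\Lambda\le1/4$. By concavity, its deletion lowers $\log\det M$ by at least $\Lambda p(y)$. By induction, the total deleted mass never exceeds $\Lambda_0/\Lambda\le1/4$.

At termination, each remaining expert satisfies $1+\mathbb E_{Y\sim y}\|Y-\mu_{S'}\|_{S'}^2\le\Lambda$. Its ball has radius at most $\sqrt{d+2}$ in this norm. The claim follows with $r=\sqrt\Lambda+\sqrt{d+2}$.

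**Phases.** At the start of a phase, apply the claim repeatedly. This partitions the experts into $S_1,\dots,S_{k_0}$ and a remainder $S_0$, with $k_0\le\lceil\log_2N\rceil$ and $p(S_0)\le1/N$. Freeze the partition and the norms $\|\cdot\|_k=\|\cdot\|_{S_k}$. The stopping rule given below maintains two invariants during the phase:

- each $p(\cdot\mid S_k)$ with $k\ge1$ stays within $\ell_1$-distance $1/(8r^2)$ of its initial value;
- $p(S_0)\le2/N$.

Fix $k\ge1$, and let $Y,\mu,\Sigma$ refer to $S_k$ under the current weights. In coordinates where $\|\cdot\|_k$ is Euclidean, the first invariant gives $\Sigma\succeq I/2$ and $\|Y-\mu\|\le2r$.

If $\|u\|\le1/(4r)$, then $1+u^\top\Sigma^{-1}(Y-\mu)$ is nonnegative with mean one. Reweighting $Y$ by it gives a law with mean $\mu+u$. Hence $\mu+u\in\Theta$. By Jensen's inequality and averaging over $u$, every centered random $u$ in this ball satisfies $\mathbb E\phi(\mu+u)\le\mathbb E\phi(Y)$ for all convex φ.

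Let $Z$ be uniform on the $\|\cdot\|_k$-ball of radius $1/(8r)$ around μ, independent of $Y$. Apply the last inequality with $u=2(Z-\mu)$ to the function $\phi((\mu+\cdot)/2)$, and then use Jensen's inequality in $Z$. This gives

$$\mathbb E\phi(Z)\le\mathbb E\phi\big(\tfrac{\mu+Y}2\big)\le\mathbb E\phi\big(\tfrac{Z+Y}2\big).\tag{2}$$

**Sampling and estimation.** Let $z_k$ be the density of $Z$. For $y\in S_k$, let $h_y$ be the density of $(Z+Y)/2$ when $Y\sim y$. Put

$$\bar h_k=\sum_{y\in S_k}p(y\mid S_k)h_y,\qquad q_k=\frac{z_k+\bar h_k}2,\qquad\omega_k=(1-2\eta k_0)\frac{p(S_k)}{1-p(S_0)}+2\eta .$$

Announce $Q=\sum_k\omega_kq_k$. Each draw $X$ retains the label $k$ of its component. After seeing $b$, set

$$\hat\ell(y)=\frac b{\omega_k}\cdot\frac{2h_y(X)-z_k(X)}{q_k(X)}\quad(y\in S_k),\qquad\hat\ell(y)=0\quad(y\notin S_k),$$

and update $p\propto pe^{-\eta\hat\ell}$. Since $z_k\le2q_k$ and $\omega_k\ge2\eta$, we have $\eta\hat\ell\ge-1$.

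**Regret.** Let ℓ be the conditional mean of $\hat\ell$. It vanishes on $S_0$, and $\ell(y)=2\langle h_y,\phi\rangle-\langle z_k,\phi\rangle$ on $S_k$. By convexity and $\phi\geq0$, $\ell(y)$ is at most the mean loss of expert $y$.

By (2), the average of ℓ under $p(\cdot\mid S_k)$ is at least $\langle q_k,\phi\rangle$. Therefore

$$\langle Q,\phi\rangle\le\langle p,\ell\rangle+2\eta k_0+2/N.$$

Each $h_y$ is at most $2^d\max z_k$ and is supported within distance $2r$ of μ. So $\int\max_{y\in S_k}h_y\le(32r^2)^d$. Using $\omega_k\ge p(S_k)/2$ and $\bar h_k,z_k\le2q_k$,

$$\mathbb E\langle p,\hat\ell^2\rangle\le2\sum_k\int\Big(8\max_{y\in S_k}h_y+2z_k\Big)=\tilde O(1).$$

Since $e^{-x}\le1-x+x^2$ for $x\ge-1$, exponential weights satisfies, for every expert $y$,

$$\sum_j\big(\langle p_j,\hat\ell_j\rangle-\hat\ell_j(y)\big)\le\frac{O(\log N)}\eta+\eta\sum_j\langle p_j,\hat\ell_j^2\rangle .$$

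Taking expectations proves the first bound.

**Variation.** In a round with label $k$, put $v=4\eta/\omega_k$. Then $v$ has conditional mean $4\eta k_0$, and $\eta\langle p(\cdot\mid S_k),|\hat\ell|\rangle\le v$.

Use $|e^{-x}-1|\le2|x|$ for $x\ge-1$, and note that normalization at most doubles an $\ell_1$ distance. It follows that $p(\cdot\mid S_k)$ and $p(\cdot\mid S_0^c)$ each move by at most $4v$ in $\ell_1$. The conditional laws on the other pieces do not move. By Jensen's inequality, $p(S_0)$ grows by a factor of at most $e^v$.

End the phase as soon as the sum of its values $v$ exceeds $1/(32r^2)$. This maintains both invariants, and the expected number of phase changes is $\tilde O(\eta N)$. Each phase change moves $Q$ by at most 2.

Within a phase, μ moves by at most $4rv$, so $z_k$ moves by $O(dr^2v)$ in $\ell_1$. The same bound then holds for $\bar h_k$ and for $Q$. The expected total variation is therefore $\tilde O(\eta N)=\tilde O(\sqrt N)$. ∎

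## D PROOF OF THEOREM 3.3

**The case $\kappa\le1$.** Use blocks of length $B=\lceil T^{1/3}\rceil$, and hold one draw $X_j$ of $\mathcal B$ throughout block $j$. After $m$ steps of a block, Assumption 2.2 puts the conditional expected cost within $LDC\rho^m$ of $F_t(X_j)$. Choose $m=O(\log T)$ so that this is at most $T^{-2}$.

Report a bit whose mean is the cost at a uniformly random one of the remaining steps. Let $\phi_j$ be the average of $F_t$ over those steps. Lemma C.1 gives regret $\tilde O(B\sqrt{T/B}+mT/B+B)=\tilde O(T^{2/3})$.

**The case $1<\kappa\le2$.** Let $m=\lceil\log T/\log(1/\gamma)\rceil$. Take $T$ large enough that $m\le B$, $D/B\le\varepsilon_0$ and $K\gamma^B\le T^{-2}$. Run $\mathcal B$ with $N=\lceil T/(2B)\rceil$, and let $Q^t$ be its distribution at the start of step $t$.

*Step 1: the read times form a bandit game.* Condition on all coins. The read times are then fixed, and there are at most $N$ of them. If $t$ is a read time, there is no other in $[t-2B,t)$, so $Y_t$ was drawn from $Q^{t-2B}=Q^t$.

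The parameter equals $Y_t$ throughout $[t-B,t]$. So the reported bit has conditional mean within $K\gamma^B$ of $F_t(Y_t)$, and Lemma C.1 applies.

Now remove the conditioning. Each $t>2B$ is a read time with the same probability $B^{-1}(1-1/B)^{2B}\ge1/(16B)$. This event is independent of $Q^{t-2B}$. Hence, for every θ,

$$\sum_{t>2B}\big(\mathbb E\langle Q^{t-2B},F_t\rangle-F_t(\theta)\big)\le\tilde O(B\sqrt N).\tag{3}$$

*Step 2: coupling with a reversible process.* Put $W=2B+\lceil B\ln T\rceil$. For $t>W$, let $\tau=t-W$ and

$$\delta_t=\mathbb E\sum_{s=\tau}^{t-1}\|Q^{s+1}-Q^s\|_1 .$$

Lemma C.1 gives $\sum_t\delta_t=\tilde O(B\sqrt N)$.

Define $Y^\circ$ on $[\tau,t]$ by starting from a fresh draw of $Q^\tau$ and redrawing from $Q^\tau$ whenever $\xi_s=1$. At each redraw, sample $Y^\circ_s$ first, and then sample $Y_s$ through a maximal coupling. Given the history before τ, the process $Y^\circ$ is a stationary reversible Markov chain, independent of the subsequent noise.

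The two processes agree on $[t-2B,t]$ unless a coupling fails or there is no redraw in $(\tau,t-2B]$. This has probability at most $(W/B)\delta_t+1/T$. Let $\theta^\circ_s$ be the moving average of $Y^\circ$.

*Step 3: the first-order term cancels.* For a deterministic slow sequence $\vartheta=\vartheta_{t-m:t}$, let $H(\vartheta)$ be the expected cost at time $t$, starting from state $x_0$ at time $t-m$. By Lemma A.1 and convexity of $\mathcal X$, changing the starting state changes this value by at most $K/T$. Consequently,

$$|H(\theta,\dots,\theta)-F_t(\theta)|\le K/T,\qquad\mathbb Ec_t(x_t,\theta_t)\le\mathbb EH(\theta^\circ)+(W/B)\delta_t+K/T .$$

Let $a_b(\theta)$ be the gradient of $H$ in $\vartheta_{t-b}$ at the constant sequence θ. Lemmas A.2 and A.3 give

$$\|\nabla_{\vartheta_{t-b}}H(\vartheta)-a_b(\theta)\|\le K(b+1)\gamma^b\max_s\|\vartheta_s-\theta\|^{\kappa-1}.\tag{4}$$

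Every sequence on the segment between $\theta^\circ$ and the constant sequence $\theta_t^\circ$ is slow. Integrating (4) along this segment gives

$$H(\theta^\circ)\le F_t(\theta^\circ_t)+\sum_{b=1}^m\langle a_b(\theta_t^\circ),\theta^\circ_{t-b}-\theta_t^\circ\rangle+K(m/B)^\kappa+K/T .$$

Reversing time on $[t-b-B+1,t]$ swaps $\theta^\circ_{t-b}$ and $\theta^\circ_t$, so this pair is exchangeable. The $b$-th inner product therefore has expectation

$$\tfrac12\mathbb E\langle a_b(\theta_t^\circ)-a_b(\theta_{t-b}^\circ),\theta^\circ_{t-b}-\theta_t^\circ\rangle\le K(b+1)\gamma^b(m/B)^\kappa,$$

by (4) applied to a constant sequence. Finally, Jensen's inequality gives

$$\mathbb EF_t(\theta_t^\circ)\le\mathbb E\langle Q^\tau,F_t\rangle\le\mathbb E\langle Q^{t-2B},F_t\rangle+\delta_t .$$

Sum over $t>W$, use (3), and bound each earlier cost by one. The regret is $\tilde O(\sqrt{TB}+TB^{-\kappa}+B)$. Substituting the value of $B$ finishes the proof. ∎

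## E PROOF OF THEOREM 3.4

It suffices to treat $1<\kappa\le2$. For $\kappa\le1$, use the instance for an exponent slightly above one. It satisfies Assumption 2.2 for κ by Jensen's inequality, and the entries of the table are continuous at one.

**Parameters.** Let Λ be a large constant, chosen at the end. Choose a smooth odd function ψ whose derivative is 1-periodic, has integral one over a period, takes values in $[0,\Lambda]$, and vanishes at distance more than $1/\Lambda$ from the integers. Then $e(s)=\psi(s)-s$ is odd and periodic, and $|e|\le1/2$. For uniform $S$,

$$\mathbb E\psi'(S)^\kappa\le\Lambda^{\kappa-1},\qquad\Pr(\psi'(S)\ne0)\le2/\Lambda .$$

Let $\mathrm{sat}:\mathbb R\to[-1,1]$ be smooth, odd, nondecreasing and 1-Lipschitz, and equal to the identity on $[-\frac12,\frac12]$.

Assume $\epsilon<1/2$, and put $\nu=1-\alpha+\epsilon/2$ and $\beta=\Lambda^{1/\kappa-1}/2$. Let $h$ be the least integer with $a:=\beta^h\le T^{-\nu}$. Divide time into $N=\lfloor T/(h+2)\rfloor$ episodes of $h+2$ steps. Leftover steps have constant costs and constant dynamics.

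**The system.** Take $\Theta=[-\frac12,\frac12]$ and $u=\theta$. We first use the state $(q,y,z)\in[-1,1]^3$, with the following updates.

| Step | $q\leftarrow$ | $y\leftarrow$ | $z\leftarrow$ |
|---|---|---|---|
| $0$ | $u$ | $u$ | $(2^{-h-1}u-y)/2$ |
| $1,\dots,h$ | $\beta(q+e(q-U))$ | $y/2$ | $\xi\,\mathrm{sat}(\Lambda z)$ |
| $h+1$ | $0$ | $y/2$ | $0$ |

In the first episode, step 0 sets $z$ to zero instead. The noises $U\sim\mathrm{Unif}[0,1]$ and $\xi\sim\mathrm{Bernoulli}((2\Lambda)^{-\kappa})$ are fresh at every step.

For two runs with the same parameter, $\mathbb E(|\Delta q|^\kappa+|\Delta y|^\kappa+|\Delta z|^\kappa)$ shrinks by a factor of at least $2^{\kappa}$ at each step. For $q$, this follows from Jensen's inequality and $\beta^\kappa\Lambda^{\kappa-1}=2^{-\kappa}$.

The adversary draws a uniform sign σ and levels $W_1,\dots,W_N$. The stage cost is $\frac12+\frac18z^2$. At the last step of episode $j$, we add $\frac18(\sigma q+W_j)$.

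The levels form the walk of [15]. Let $j^-$ be $j$ with its lowest binary one deleted, and let $\lambda=\lfloor\log_2N\rfloor+1$. Set $W_0=0$ and $W_j=W_{j^-}+Z_j$, with independent $Z_j\sim\mathcal N(0,\lambda^{-3})$. Each $W_j$ has variance at most $\lambda^{-2}$, so $\max_j|W_j|\le1$ with probability $1-o(1)$. The actual instance clips the levels to $[-1,1]$.

**Hiding the coordinate $q$.** The adversary also draws independent Haar-distributed matrices $O_t\in O(2)$. The observed state is $(P_t,y_t,z_t)\in\mathbb R^4$, where $P_t=O_t(\cos q_t,\sin q_t)$ for $t\ge1$. The initial state is zero, and $\mathcal X$ is the product of the unit disc and $[-1,1]^2$.

The dynamics and costs read $q$ as $\chi(O_t^\top P)$. Here $\chi:\mathbb R^2\to[-1,1]$ is a fixed smooth function that equals the polar angle near the arc $\{(\cos q,\sin q):|q|\le3/4\}$. Every update lands on this arc.

Encoding and decoding are smooth and Lipschitz. Thus Assumptions 2.1 and 2.2 hold, for every choice of the adversary, with constants independent of $T$.

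**The regret.** Let $\vartheta_j$ be the parameter at step 0 of episode $j$. The phases $S_i=(q-U)\bmod1$ at steps $i=1,\dots,h$ are independent and uniform. At the last step,

$$q=a\vartheta_j+\zeta_j,\qquad\zeta_j=\sum_{i=1}^h\beta^{h-i+1}e(S_i),\qquad\mathbb E\zeta_j=0 .$$

A fixed parameter keeps $z=0$. Hence every $F_t$ is affine, and the best parameter is $-\sigma/2$. The regret is the expectation of the nonnegative variable

$$R=\frac18\sum_{j=1}^Na\big(\sigma\vartheta_j+\tfrac12\big)+\frac18\sum_{j=2}^N\mathrm{pen}(\vartheta_j-\vartheta_{j-1}),$$

where $\mathrm{pen}(\Delta)$ is the expected sum of $z^2$ over an episode in which step 0 sets $z$ to $z_0=2^{-h-2}\Delta$. We claim that

$$\mathrm{pen}(\Delta)\ge c\,16^{-h}|\Delta|^\kappa-\Lambda^{-h},\qquad c=1/(64\Lambda^2).\tag{5}$$

If $|z_0|<\Lambda^{-h}$, the right side is nonpositive. Otherwise, let $i\le h$ be least with $\Lambda^i|z_0|\ge1$. The first $i$ coins all equal one with probability $(2\Lambda)^{-\kappa i}\ge4^{-h}\Lambda^{-2}|z_0|^\kappa$. In that event $|z|$ reaches $1/2$, which proves (5).

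**What the learner sees.** Let $s_t=\det O_t$. For $t\geq1$, the point $P_t$ is uniform on the circle, independently of $s_t$, $q_t$ and the past. The derivative of the encoding and the gradient of the decoding both equal $s_t$ times the counterclockwise tangent at $P_t$.

The observations involving $y$ and $z$ depend only on the learner's choices and the coins ξ. Indexing the signs within an episode, the remaining derivative information is

$$s_1,\qquad\psi'(S_i)\,s_is_{i+1}\quad(1\le i\le h),\qquad\sigma s_{h+1}.$$

The remaining value information is $V_j+\sigma\zeta_j$, where $V_j=W_j+\sigma a\vartheta_j$.

Two symmetries remove the dependence on σ.

1. Replacing every $S_i$ by $-S_i$ preserves each $\psi'(S_i)$ and negates $\zeta_j$. So the joint law of $(\psi'(S_i))_i$ and $\sigma\zeta_j$ does not depend on σ.
2. If some $\psi'(S_i)=0$, the visible signs are independent and uniform, whatever σ is.

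The probability that some episode has all $\psi'(S_i)\ne0$ is at most $N(2/\Lambda)^h$. For learners that see derivatives, we will ensure

$$N(2/\Lambda)^h=o(1).\tag{6}$$

The learner can then be coupled, with probability $1-o(1)$, to one that receives only the unclipped $V_j$ and simulates everything else. Under derivative feedback it does not receive $V_j$ either. Under value feedback the coupling does not need (6).

**Derivative feedback.** The simulated choices are independent of σ. So $\sigma\sum_j\vartheta_j\ge0$ with probability at least $1/2$, and in that event $R\ge aN/16$.

**Value or full feedback.** Define $M$ by $M+1=1/(16a^2\lambda^4)$. Modify the simulated learner so that it stops moving just before $\sum_{j\ge2}|\vartheta_j-\vartheta_{j-1}|$ would exceed $M$. With $\vartheta_0=V_0=0$,

$$V_j-V_{j^-}=Z_j+\sigma a(\vartheta_j-\vartheta_{j^-}).$$

Each index lies in at most λ of the intervals $(j^-,j]$. By the chain rule, the relative entropy between the transcripts for the two signs is

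$$2a^2\lambda^3\,\mathbb E\sum_j(\vartheta_j-\vartheta_{j^-})^2\le2a^2\lambda^4(M+1)=\tfrac18 .$$

By Pinsker's inequality, the modified learner has $\sigma\sum_j\vartheta_j\ge0$ with probability at least $3/8$. In that event, either the modification was never used and $R\ge aN/16$, or the unmodified learner moved by more than $M$. In the second case, (5) and Jensen's inequality give $R\ge aN/8$, provided that

$$c\,16^{-h}(M/N)^\kappa\ge2a.\tag{7}$$

Here we used $\Lambda^{-h}\le a$, which holds for $\Lambda\ge4$.

**Choosing Λ.** We have $2^h\le2T^{O(1/\log\Lambda)}$, with an implied constant that depends only on κ. Also $\beta T^{-\nu}\le a\le T^{-\nu}$.

- When derivatives are observed, $\nu>1-1/\kappa$. Since $\Lambda^{-h}=(2^ha)^{\kappa/(\kappa-1)}$, condition (6) holds for large Λ.
- When values are observed, $\nu>\kappa/(2\kappa+1)$, which means $\kappa(2\nu-1)>-\nu$. Since $M/N\ge T^{2\nu-1}/O(\log^4T)$, condition (7) holds for large Λ and large $T$.

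In every case, the original learner has $R\ge aN/16$ with probability at least $3/8-o(1)$. Therefore $\mathbb ER=\Omega(T^{1-\nu}/\log T)$, which exceeds $T^{\alpha-\epsilon}$ for large $T$. Some fixed choice of σ, $(W_j)$ and $(O_t)$ has at least this regret. ∎
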